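# Multi-Agent Learning under Unknown Coupling Constraints: Optimal Rates without Regularity

Claude

*Autonomous unpublished manuscript*

## Abstract

We study repeated contextual games in which $N$ players with $K$ actions each share an unknown set of feasible action profiles. This set is arbitrary. We assume no convexity, smoothness, kernel structure or Slater condition, only that one feasible profile is known. Viewing an action as a sleeping expert that is awake when it is compatible with the other players' actions leads to *sleeping coarse correlated equilibria* (s.CCE). We prove that they always exist, and give an uncoupled algorithm, SleepWalk, that finds an $\epsilon$-s.CCE from bandit feedback after trying only $\tilde{\mathcal O}(N^3K^2/\epsilon)$ of the $K^N$ profiles. With exact feedback, regret and constraint violation both grow as $\sqrt T$. With noisy feedback and constraint tolerance $\tau$, the sample complexity is of order $\epsilon^{-2}+\epsilon^{-1}\tau^{-2}$. Matching lower bounds show that these rates are optimal up to logarithms and factors polynomial in $N$ and $K$. We also characterize the deviations and the player-specific constraints for which equilibria are guaranteed to exist.

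## 1 Introduction

Agents that interact repeatedly often share a physical resource. Buildings draw power from one feeder, transmitters use one spectrum, and robots move in one space. Whether an action is admissible then depends on what the others do, and the limits of the resource are rarely known in advance.

Maddux and Kamgarpour (2024) showed how to learn in contextual games with unknown constraints when each constraint involves a single player's action. They treat an apparently infeasible action as a sleeping expert, estimate rewards and constraints by kernel regression, and obtain sublinear regret and violation. They leave coupling constraints open.

Coupling creates two difficulties. First, no player can keep the play feasible alone. Independent randomization can leave the feasible set, and a pure generalized Nash equilibrium may not exist. It is therefore unclear whether any feasible way of playing has low regret. Second, the feasible set is too large to learn. For an unstructured function of the joint action, the information gain in kernel bounds grows linearly until $T$ reaches $K^N$.

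In this paper we show that the players can reach an equilibrium while seeing almost none of the feasible set, and we determine how many violations this costs.

**Related work.** Games with shared constraints go back to Rosen (1965). Methods that keep the iterates feasible, such as Sachs et al. (2024) and Meng et al. (2026), concern continuous games with structured constraints. Online learning with adversarial constraints (Sinha and Vaze, 2024) needs an action that is feasible in every round, which a coupled player generally lacks. Kernel methods for games (Sessa et al., 2020; Maddux and Kamgarpour, 2024) need a small information gain.

Constrained correlated equilibria are usually defined through constraints on the distribution of play (Chen et al., 2022; Bernasconi et al., 2023; Boufous et al., 2023). With player-specific expected costs, even the coarse version is PPAD-complete (Bernasconi et al., 2025). Our constraints are shared and apply to every profile in the support. Without constraints, nearly constant or constant regret is attainable from exact expected payoffs (Daskalakis et al., 2021; Liu et al., 2026), but such a payoff can depend on exponentially many profiles.

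Several of our tools have known origins. Sleeping experts are treated by Freund et al. (1997) and Blum and Mansour (2007). Our switching rule is related to regret matching (Hart and Mas-Colell, 2000), to lazy exponential weights (Geulen et al., 2010) and to the zig-zag process (Bierkens et al., 2019). Controlling individual regrets through nonnegative ones follows Farina et al. (2022). Our analysis uses a path-reversal identity in the style of Crooks (1999). The existence proof combines the duality argument of Hart and Schmeidler (1989) with the truncation of reversible chains (Kelly, 1979). Hidden paths were used for query lower bounds by Aldous (1983) and Hart and Nisan (2018).

**Contributions.** We give a better-reply process that stays in an arbitrary shared feasible set and has total sleeping regret $\mathcal O(NK\log S)$ after time $S$ (Theorem 1). SleepWalk simulates this process from bandit feedback (Theorem 2, Corollary 1). Theorem 4 gives matching lower bounds. For one context, up to logarithms and factors polynomial in $N$ and $K$, the optimal rates are as follows.

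- With exact feedback, an $\epsilon$-s.CCE costs $1/\epsilon$ rounds and $1/\epsilon$ violations. With a budget of $V\le\sqrt T$ violations, the optimal regret is $T/V$.
- With noisy feedback and tolerance $\tau$, it costs $\epsilon^{-2}+\epsilon^{-1}\tau^{-2}$ rounds. For $\tau=\epsilon$ this is $\epsilon^{-3}$, whereas uncoupled constraints cost $\epsilon^{-2}$.

To our knowledge, these are the first guarantees for unknown, unstructured coupling constraints that are polynomial in the number of players. Theorem 3 shows how far the equilibrium notion can be strengthened.

## 2 Problem Setup

Each player $i\in[N]$ has the action set $[K]$, with $K\ge2$, and $\mathcal A=[K]^N$ is the set of profiles. The context set $\mathcal Z$ is finite. The rewards $r_i:\mathcal A\times\mathcal Z\to[0,1]$ and the shared constraints $g_m:\mathcal A\times\mathcal Z\to[-1,1]$, $m\in[M]$, are unknown and arbitrary. For a tolerance $\tau\in[0,1]$, let
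$$F_z^\tau=\{a\in\mathcal A: g_m(a,z)\le\tau\ \text{ for all } m\in[M]\},\qquad F_z=F_z^0 .$$
In round $t$ a context $z^t$ is revealed, possibly by an adaptive adversary, and the players choose a profile $a^t$.

For $G\subseteq\mathcal A$, the *sleeping gain* of action $b$ for player $i$ is
$$\Delta^G_{i,b}(a,z)=\mathbb 1\{(b,a_{-i})\in G\}\,\big(r_i(b,a_{-i},z)-r_i(a,z)\big). \tag{1}$$
It is the gain from switching to $b$ when the resulting profile lies in $G$, and staying put otherwise. We measure performance by
$$R^T_\tau=\min_{F_z\subseteq G_z\subseteq F^\tau_z}\ \max_{i\in[N]}\ \max_{\pi:\mathcal Z\to[K]}\ \sum_{t=1}^T\Delta^{G_{z^t}}_{i,\pi(z^t)}(a^t,z^t),\qquad \mathcal V^T_\tau=\big|\{t\le T:a^t\notin F^\tau_{z^t}\}\big| .$$
For $\tau=0$ these are the largest sleeping regret and the number of infeasible rounds. We use $\tau>0$ only under noise, where $g_m=0$ cannot be distinguished from a slightly positive value. The sets $G_z$ then classify the borderline profiles, in the same way for all players and rounds.

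These measures control those of Maddux and Kamgarpour (2024). A policy that is feasible in every round is always awake, so $R^T_\tau$ bounds the regret against it. Moreover,
$$\sum_{t=1}^T[g_m(a^t,z^t)]_+\le\tau T+\mathcal V^T_\tau . \tag{2}$$

**Assumption 1 (Feasibility assumption).** For each $z\in\mathcal Z$, the players know one profile $a^0_z\in F_z$.

Some assumption of this kind is necessary, since finding a single hidden feasible profile takes order $K^N$ rounds.

### 2.1 Feedback model

**Assumption 2 (Feedback assumption).** After each round, all players observe $a^t$ and a measurement in $[-1,1]$ of each $g_m(a^t,z^t)$. Player $i$ also observes a private measurement in $[0,1]$ of $r_i(a^t,z^t)$. The measurements are unbiased and are drawn afresh from a law that depends only on $(a^t,z^t)$. The players share a random seed.

A measurement is *exact* if it always equals its mean. The players exchange no messages.

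### 2.2 Sleeping equilibria

Fix a context and drop it from the notation.

**Definition 1.** A distribution $\rho$ supported on $G$ is an *$\epsilon$-s.CCE on $G$* if
$$\mathbb E_{a\sim\rho}\big[\Delta^G_{i,b}(a)\big]\le\epsilon\qquad\text{for all } i\in[N],\ b\in[K].$$
It is an *$(\epsilon,\tau)$-s.CCE* if this holds for some $G$ with $F\subseteq G\subseteq F^\tau$. An *s.CCE* is a $(0,0)$-s.CCE.

A point mass is an s.CCE exactly when it is a generalized Nash equilibrium. If $F$ is a product set, the s.CCEs are the constrained CCEs of Maddux and Kamgarpour (2024) for one context. For general $F$, an s.CCE satisfies the usual CCE inequality for every action that is feasible against its whole support. It also controls actions that are feasible only some of the time.

## 3 The SleepWalk Algorithm

We first describe a process in continuous *virtual* time $s\in[0,S]$, and then simulate it with rounds of play.

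Fix a set $G\subseteq\mathcal A$ and a profile $a^0\in G$. Fix rewards $u^s_i:G\to[0,1]$ that are piecewise constant in $s$, with finitely many pieces. Let $\Delta^s_{i,b}$ be the gain (1) computed from $G$ and $u^s$. Player $i$ keeps a *score* $x_{i,b}$ for each action and sets
$$Z_i(x)=1+\sum_{b}e^{x_{i,b}},\qquad p_{i,b}(x)=\frac{e^{x_{i,b}}}{Z_i(x)} .$$
The *walk* $(\omega_s,x^s)$ starts at the profile $\omega_0=a^0$, with independent scores uniform on $[0,1]$. It follows two rules.

- **(W1)** The scores accumulate sleeping gains: $\frac{d}{ds}x^s_{i,b}=\Delta^s_{i,b}(\omega_s)$.
- **(W2)** Each player has an independent Poisson clock of rate 2. When player $i$'s clock ticks at profile $a$, she switches to $b$ with probability $p_{i,b}(x^s)\,[\Delta^s_{i,b}(a)]_+$. Otherwise she stays.

Every switch is a better reply within $G$, so the walk never leaves $G$.

**Theorem 1.** Let $W_i=\max_b\int_0^S\Delta^s_{i,b}(\omega_s)\,ds$. For every $G$, $a^0$ and $(u^s)$ as above,
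$$\mathbb E\exp\Big(\sum_{i=1}^N[W_i]_+\Big)\le(14S+7)^{NK}.$$
In particular, $\sum_i[W_i]_+\le NK\log(14S+7)+\log(1/\delta)$ with probability at least $1-\delta$.

The proof is in Appendix A.1.1. The bound involves no mixing time, and $G$ need not be connected. The reason is that profiles and scores together have an explicit invariant measure. This measure does not depend on the rewards, and it gives exponentially small weight to large scores.

The walk only consults the *neighborhood* of its current profile, meaning the at most $NK$ profiles that differ from it in at most one action. SleepWalk measures these on demand. Given $\epsilon,\delta\in(0,1]$ and $\tau\in(0,1]$, let $S$ be the least positive integer with
$$\epsilon S\ge2NK\log(14S+7)+2\log(4/\delta), \tag{3}$$
and set
$$n=NK(4NS+1),\qquad \kappa=\big\lceil8\tau^{-2}\log(4nM/\delta)\big\rceil,\qquad h=1/\lceil64N/\epsilon\rceil .$$
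Then $n=\tilde{\mathcal O}(N^3K^2/\epsilon)$, where $\tilde{\mathcal O}$ hides logarithmic factors. With exact constraint measurements, use $\tau=0$ and $\kappa=1$. With exact reward measurements, use $h=S$. Virtual time is divided into *slots* of length $h$.

> **Algorithm 1: SleepWalk**
>
> 1. Draw the $N$ clocks on $[0,S]$ from the shared seed. If they tick more than $4NS$ times in total, return the point mass at $a^0$.
> 2. Accept $a^0$ without a test, and start the walk there.
> 3. At the start of each slot and after each switch:
>    - Play each profile in the current neighborhood that is not yet classified $\kappa$ times. Accept it if every averaged constraint measurement is at most $\tau/2$, and reject it otherwise.
>    - Play once each accepted profile in the neighborhood that has no reward entry for this slot. Its reward measurements are its entries of $u^s$ for this slot.
> 4. Advance by (W1) and (W2), with $G$ the accepted set. After each tick, play one round at the resulting profile, which reveals the decision.
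> 5. Return $\rho(a)=\frac1S\int_0^S\mathbb 1\{\omega_s=a\}\,ds$.

The neighborhood is played in a fixed public order. Each player uses only her own rewards and scores, and all players can compute $\rho$.

**Theorem 2.** Under Assumptions 1 and 2, SleepWalk plays at most $n$ distinct profiles and stops after $T_0=\mathcal O(n\kappa+n/\epsilon)$ rounds. The term $n/\epsilon$ is absent if the reward measurements are exact. With probability at least $1-\delta$, it returns an $(\epsilon,\tau)$-s.CCE and plays outside $F^\tau$ in at most $n\kappa$ rounds. In particular,
$$T_0=\tilde{\mathcal O}\Big(\frac{N^3K^2}{\epsilon}\Big)\ \text{ with exact feedback},\qquad T_0=\tilde{\mathcal O}\Big(N^3K^2\Big(\frac1{\epsilon^2}+\frac1{\epsilon\tau^2}\Big)\Big)\ \text{ with noisy feedback}.$$

The proof is in Appendix A.1.2.

### 3.1 Finite number of contexts

Run one copy of SleepWalk per context, with confidence parameter $\delta/|\mathcal Z|$, and advance it whenever its context appears. Once it returns $\rho_z$, follow $\rho_z$ by quota. On the $j$-th later visit to $z$, play the profile that maximizes $j\rho_z(a)$ minus the number of these visits on which $a$ was already played. Break ties in a fixed order.

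**Corollary 1.** Under Assumptions 1 and 2, with probability at least $1-\delta$,
$$R^T_\tau\le\epsilon T+|\mathcal Z|(T_0+2n),\qquad \mathcal V^T_\tau\le|\mathcal Z|\,n\kappa .$$
Let $C=|\mathcal Z|N^3K^2$ and $T\ge C$.

- With exact feedback, $\epsilon=\sqrt{C/T}$ gives $R^T_0,\ \mathcal V^T_0=\tilde{\mathcal O}(\sqrt{CT})$.
- With noisy feedback, $\epsilon=\tau=(C/T)^{1/4}$ gives $R^T_\tau,\ \mathcal V^T_\tau,\ \tau T=\tilde{\mathcal O}(C^{1/4}T^{3/4})$.

The proof is in Appendix A.1.3. By (2), the same bounds hold for the cumulative size of the violations. The logarithmic bound of Theorem 1 is what gives $\sqrt T$. A method that needed $\epsilon^{-2}$ profiles would give only $T^{2/3}$ by this argument.

### 3.2 Game equilibria

Definition 1 uses constant deviations and a shared feasible set. We now determine how far each restriction can be relaxed.

Let $\Phi$ be a nonempty set of maps $[K]\to[K]$. A *sleeping $\Phi$-equilibrium* is a distribution $\rho$ on $F$ with $\mathbb E_\rho[\Delta^F_{i,\phi(a_i)}(a)]\le0$ for all $i$ and all $\phi\in\Phi$. For $y\in\mathbb R_+^\Phi$, put $Q_y(c,b)=\sum_{\phi:\phi(c)=b}y_\phi$. Call $\Phi$ *reversible* if, for every $y$ and every cycle $c_1,\dots,c_k,c_{k+1}=c_1$ of $k\ge3$ distinct actions,
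$$\prod_{j=1}^kQ_y(c_j,c_{j+1})=\prod_{j=1}^kQ_y(c_{j+1},c_j). \tag{4}$$

For player-specific sets $F_1,\dots,F_N\subseteq\mathcal A$, call $D\subseteq\bigcap_iF_i$ *closed* if $a\in D$ and $(b,a_{-i})\in F_i$ imply $(b,a_{-i})\in D$.

**Theorem 3.**

(a) Every game with a nonempty shared feasible set has a sleeping $\Phi$-equilibrium if and only if $\Phi$ is reversible.

(b) Fix $F_1,\dots,F_N$. A distribution $\rho$ on $\bigcap_iF_i$ with $\mathbb E_\rho[\Delta^{F_i}_{i,b}]\le0$ for all $i,b$ exists for every choice of rewards if and only if there is a nonempty closed set.

The proof is in Appendix A.1.4. The constant maps are reversible, because $Q_y(c,b)=y_b$. So an s.CCE always exists. The set of all maps is reversible for $K=2$ and not for $K\ge3$, so sleeping *correlated* equilibria can fail to exist.

Part (b) says that the constraints must be shared on some region. Otherwise, for some rewards, regret and violation cannot both be sublinear, since a limit point of the empirical distributions would be an equilibrium. Player-specific constraints are still covered by Theorem 2 if their measurements are public and deviations must respect all of them.

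## 4 Lower Bounds

The next theorem holds even for a central planner who controls all players and knows all rewards. There is one context, one constraint, and $K=2$. For exact feedback, set $\tau=0$ and $q=1$. For noisy feedback, let $\tau\in(0,1/4]$ and $q=\lceil1/(384\tau^2)\rceil$.

**Theorem 4.** There are absolute constants $c,c',\epsilon_0>0$ such that the following hold.

(a) Let $\epsilon\le\epsilon_0$. Suppose that, in every game with $N\le c'\log(1/\epsilon)$, with probability at least $2/3$, an algorithm returns an $(\epsilon,\tau)$-s.CCE after at most $V$ rounds outside $F^\tau$. Then
$$V\ge\frac{c\,q}{\epsilon\log^2(1/\epsilon)} .$$

(b) Let $T\ge2$, $R\ge0$ and $q\le V\le T$. Suppose that, in every game with $N\le c'\log T$, with probability at least $2/3$, an algorithm has $R^T_\tau\le R$ and $\mathcal V^T_\tau\le V$. Then
$$(R+V)\,V\ge\frac{c\,q\,T}{\log^2T} .$$

The proof is in Appendix A.2. The hard games have logarithmically many players, so no polynomial factor in $N$ and $K$ can improve the exponents.

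With noisy rewards, $\Omega(\epsilon^{-2})$ rounds are already needed for one player with two actions (Mannor and Tsitsiklis, 2004). Together with (a), this matches both terms of Theorem 2. With uncoupled constraints, each player can test her own $K$ actions and then run an adversarial bandit algorithm (Auer et al., 2002). That takes order $\tau^{-2}+\epsilon^{-2}$ rounds. Coupling therefore multiplies the cost of learning the constraints by $1/\epsilon$.

With exact feedback, (b) matches the trade-off $R\approx T/V$ of Corollary 1 for $V\le\sqrt T$. With noisy feedback and $\tau\le T^{-1/4}$, it gives $\max\{R,V\}=\Omega(T^{3/4}/\log T)$. To see this, note that $R^T_\tau$ and $\mathcal V^T_\tau$ are nonincreasing in $\tau$, and apply (b) with tolerance $T^{-1/4}$ and budget $\max\{V,q\}$.

## 5 Conclusion and further discussion

Unknown shared constraints permit no-regret, no-violation learning without any regularity, at a cost polynomial in the number of players. An $\epsilon$-equilibrium requires classifying about $1/\epsilon$ profiles, and that many suffice.

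Three questions remain open. The polynomial in $N$ and $K$ is not known to be optimal. Under noise, our $T^{3/4}$ lower bound concerns the number of violations above the tolerance, and their cumulative size might admit a better rate. Finally, infinite context sets require assumptions relating different contexts, which we have not studied.

## References

Aldous, D. (1983). Minimization algorithms and random walk on the $d$-cube. *Annals of Probability*.

Auer, P., Cesa-Bianchi, N., Freund, Y., and Schapire, R. E. (2002). The nonstochastic multiarmed bandit problem. *SIAM Journal on Computing*.

Bernasconi, M., Castiglioni, M., Celli, A., and Farina, G. (2025). The complexity of correlated equilibria in generalized games. arXiv:2506.01899.

Bernasconi, M., Castiglioni, M., Marchesi, A., Trovò, F., and Gatti, N. (2023). Constrained Phi-equilibria. *ICML*.

Bierkens, J., Fearnhead, P., and Roberts, G. (2019). The zig-zag process and super-efficient sampling for Bayesian analysis of big data. *Annals of Statistics*.

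Blum, A. and Mansour, Y. (2007). From external to internal regret. *JMLR*.

Boufous, O., El-Azouzi, R., Touati, M., Altman, E., and Bouhtou, M. (2023). Constrained correlated equilibria. arXiv:2309.05218.

Chen, Z., Ma, S., and Zhou, Y. (2022). Finding correlated equilibrium of constrained Markov game: A primal-dual approach. *NeurIPS*.

Crooks, G. E. (1999). Entropy production fluctuation theorem and the nonequilibrium work relation for free energy differences. *Physical Review E*.

Daskalakis, C., Fishelson, M., and Golowich, N. (2021). Near-optimal no-regret learning in general games. *NeurIPS*.

Farina, G., Anagnostides, I., Luo, H., Lee, C.-W., Kroer, C., and Sandholm, T. (2022). Near-optimal no-regret learning dynamics for general convex games. *NeurIPS*.

Freund, Y., Schapire, R. E., Singer, Y., and Warmuth, M. K. (1997). Using and combining predictors that specialize. *STOC*.

Geulen, S., Vöcking, B., and Winkler, M. (2010). Regret minimization for online buffering problems using the weighted majority algorithm. *COLT*.

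Hart, S. and Mas-Colell, A. (2000). A simple adaptive procedure leading to correlated equilibrium. *Econometrica*.

Hart, S. and Nisan, N. (2018). The query complexity of correlated equilibria. *Games and Economic Behavior*.

Hart, S. and Schmeidler, D. (1989). Existence of correlated equilibria. *Mathematics of Operations Research*.

Kelly, F. P. (1979). *Reversibility and Stochastic Networks*. Wiley.

Liu, M., Farina, G., and Ozdaglar, A. (2026). Constant individual regret in general games. arXiv:2608.31166.

Maddux, A. M. and Kamgarpour, M. (2024). Multi-agent learning in contextual games under unknown constraints. *AISTATS*. arXiv:2310.14685.

Mannor, S. and Tsitsiklis, J. N. (2004). The sample complexity of exploration in the multi-armed bandit problem. *JMLR*.

Meng, Y., Li, W., and Pavel, L. (2026). Safe distributed generalized Nash equilibrium seeking via control barrier functions. arXiv:2608.24077.

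Rosen, J. B. (1965). Existence and uniqueness of equilibrium points for concave $n$-person games. *Econometrica*.

Sachs, S., Hadiji, H., van Erven, T., and Staudigl, M. (2024). An online feasible point method for benign generalized Nash equilibrium problems. arXiv preprint.

Sessa, P. G., Bogunovic, I., Krause, A., and Kamgarpour, M. (2020). Contextual games: Multi-agent learning with side information. *NeurIPS*.

Sinha, A. and Vaze, R. (2024). Optimal algorithms for online convex optimization with adversarial constraints. *NeurIPS*.

## A Appendix

### A.1 Supplementary Material for Section 3

#### A.1.1 The walk: Proof of Theorem 1

We compare the density of a path with the density of its time reversal. Their ratio depends only on the endpoints, through the function
$$\mu(a,x)=\prod_{i=1}^N\frac{e^{x_{i,a_i}}}{Z_i(x)^2}.$$
A change of variables then reduces the expectation to a volume.

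A *path* $\omega:[0,S]\to G$ is right-continuous and has finitely many jumps, each changing one player's action. Let $d\omega$ be counting measure on the sequence of profiles times Lebesgue measure on the ordered jump times. Suppose that jump $k$ occurs at time $s_k$, moves player $i_k$ from $c_k$ to $b_k$, and changes her reward by $d_k$.

By (W1), the path and the initial scores determine all scores. For fixed $\omega$, the map $x^0\mapsto x^S$ is a translation. The total jump rate is at most $2N$, so given $(\omega_0,x^0)$ the path has the usual jump-process density
$$P^+=\prod_k\Big(2p_{i_k,b_k}(x^{s_k})[d_k]_+\Big)\exp\Big(-2\int_0^S\sum_{i,b}p_{i,b}(x^s)\,[\Delta^s_{i,b}(\omega_s)]_+\,ds\Big).$$
Along the same path and scores, define
$$P^-=\prod_k\Big(2p_{i_k,c_k}(x^{s_k})[d_k]_+\Big)\exp\Big(-2\int_0^S\sum_{i,b}p_{i,b}(x^s)\,[-\Delta^s_{i,b}(\omega_s)]_+\,ds\Big).$$

**Lemma 1.**

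(i) $\mu(\omega_0,x^0)\,P^+=\mu(\omega_S,x^S)\,P^-$.

(ii) Regard $P^-$ as a function of $(\omega,x^S)$. Then $\int_{\{\omega_S=a\}}P^-\,d\omega=1$ for every $a\in G$ and every $x^S$.

*Proof.* (i) The current action of each player has gain zero. Hence the numerator of $\mu(\omega_s,x^s)$ is constant between jumps, and
$$\frac d{ds}\log\mu(\omega_s,x^s)=-2\sum_{i,b}p_{i,b}(x^s)\,\Delta^s_{i,b}(\omega_s).$$
At jump $k$, the value of $\mu$ is multiplied by $p_{i_k,b_k}(x^{s_k})/p_{i_k,c_k}(x^{s_k})$. Multiplying these contributions and using $\Delta=[\Delta]_+-[-\Delta]_+$ gives (i).

(ii) Run (W1) and (W2) from $(a,x^S)$ with the rewards $1-u^{S-s}$. All gains change sign. Along the reversal of $\omega$, the scores at time $s$ are therefore $x^{S-s}$. The reversal of jump $k$ moves player $i_k$ from $b_k$ to $c_k$. Both profiles lie in $G$, so this move has gain $d_k$ and rate $2p_{i_k,c_k}(x^{s_k})[d_k]_+$. Thus $P^-$ is the probability density of the reversed path under this process. Reversal preserves $d\omega$, which proves (ii). ∎

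*Proof of Theorem 1.* For $x^0\in[0,1]^{NK}$ and $K\ge2$,
$$1/\mu(a^0,x^0)\le(1+eK)^{2N}\le7^{NK}.$$
Also, $\mu(a,x)\prod_iZ_i(x)=\prod_ip_{i,a_i}(x)$. Lemma 1(i) therefore gives
$$\mathbb E\prod_iZ_i(x^S)\le7^{NK}\int_{\{\omega_0=a^0\}}\int_{[0,1]^{NK}}\Big(\prod_ip_{i,(\omega_S)_i}(x^S)\Big)P^-\,dx^0\,d\omega .$$
For each $\omega$, substitute $x=x^S$. This is a translation, and its image lies in $B=[-S,S+1]^{NK}$. Enlarge the domain of $x$ to $B$, drop the restriction $\omega_0=a^0$, and integrate over paths first. By Lemma 1(ii),
$$\mathbb E\prod_iZ_i(x^S)\le7^{NK}\int_B\sum_{a\in G}\prod_ip_{i,a_i}(x)\,dx\le7^{NK}(2S+1)^{NK}.$$
The last step uses $\sum_bp_{i,b}(x)\le1$.

Since $x^0\ge0$, we have $Z_i(x^S)\ge\max\{1,e^{W_i}\}=e^{[W_i]_+}$. This proves the moment bound. Markov's inequality gives the tail bound. ∎

#### A.1.2 Bandit feedback: Proof of Theorem 2

We count the rounds, apply Theorem 1 to the measured game, and then transfer the bound to the true game.

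*Rounds.* Let $J$ be the total number of ticks. If $J>4NS$, no round is played. Otherwise the walk visits at most $4NS+1$ profiles, so at most $n$ distinct profiles are played. The tests take at most $n\kappa$ rounds, and step 4 takes $J\le n$ rounds. The reward measurements take at most $NK(S/h+J)$ rounds. This is $\mathcal O(n/\epsilon)$ in general, and at most $n$ when $h=S$.

The variable $J$ is Poisson with mean $2NS$. By a Chernoff bound and (3),
$$\mathbb P(J>4NS)\le(e/4)^{2NS}\le\delta/4 .$$

*The measured game.* Draw in advance $\kappa$ constraint measurement vectors for every profile. Independently, draw one reward measurement vector for every pair of a slot and a profile. Revealing these on demand gives the same law as the algorithm, because tests and reward entries come from different rounds.

These tables determine an accepted set $G\ni a^0$ and rewards $(u^s)$. They are independent of the clocks, the initial scores and the switching coins. Let $\omega$ be the walk for $G$ and $(u^s)$, run without the cutoff in step 1. It coincides with the algorithm's walk when $J\le4NS$. Conditioning on the tables, Theorem 1 and (3) give, with probability at least $1-\delta/4$,
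$$\int_0^S\Delta^s_{i,b}(\omega_s)\,ds\le\epsilon S/2\qquad\text{for all } i,b. \tag{5}$$

*The true rewards.* With exact rewards, $\Delta^s_{i,b}=\Delta^G_{i,b}$. Otherwise, let $\bar a_j$ be the profile at the start of slot $j$, and let
$$\xi_j=\Delta^G_{i,b}(\bar a_j)-\Delta^s_{i,b}(\bar a_j)\qquad\text{for } s \text{ in slot } j .$$
Condition on $G$, the clocks, the initial scores and the coins. Almost surely no tick falls on a slot boundary, so $\bar a_j$ depends only on the reward tables of earlier slots. Hence the $\xi_j$ are martingale differences, each conditionally confined to an interval of length 2. The Azuma–Hoeffding inequality gives
$$\mathbb P\Big(h\sum_{j=1}^{S/h}\xi_j>\frac{\epsilon S}4\Big)\le\exp\Big(-\frac{\epsilon^2S}{32h}\Big)\le e^{-2N\epsilon S}\le\frac{\delta}{4NK}.$$

Over a slot without ticks, the integral of $\Delta^G_{i,b}(\omega_s)-\Delta^s_{i,b}(\omega_s)$ equals $h\xi_j$. Over any other slot, it differs from $h\xi_j$ by at most $4h$. If $J\le4NS$, these differences sum to at most $16hNS\le\epsilon S/4$. Take a union bound over $(i,b)$ and combine with (5). With probability at least $1-3\delta/4$, the output is an $\epsilon$-s.CCE on $G$ for the true rewards.

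*The true constraints.* A test *errs* if it rejects a profile in $F$ or accepts one outside $F^\tau$. Exact tests never err. Under noise, each test uses fresh measurements. By Hoeffding's inequality, it errs with conditional probability at most $Me^{-\kappa\tau^2/8}\le\delta/(4n)$. There are at most $n$ tests, so none errs with probability at least $1-\delta/4$.

On that event, let $G'$ agree with $G$ on the classified profiles and with $F$ elsewhere. Then $F\subseteq G'\subseteq F^\tau$. Every neighbor of the support of $\rho$ has been classified, so $\rho$ is also an $\epsilon$-s.CCE on $G'$. Only test rounds can lie outside $F^\tau$. ∎

#### A.1.3 Finite number of contexts: Proof of Corollary 1

Give each copy its own measurement tables and random choices. The context sequence then affects only how far each copy has advanced. With probability at least $1-\delta$, Theorem 2 holds for all copies. Let $G_z$ be the set on which $\rho_z$ is an $\epsilon$-s.CCE. Each copy contributes at most $T_0$ regret and $n\kappa$ violations before it stops.

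On the $j$-th later visit to $z$, the deficits compared by the quota rule sum to 1. The selected profile thus has a positive deficit, so it belongs to the support of $\rho_z$ and causes no violation. By induction, no count exceeds $j\rho_z(a)+1$ after $j$ visits. The counts sum to $j$ and the support has size at most $n$. Hence the count vector is within $2n$ of $j\rho_z$ in $\ell_1$ distance.

Gains lie in $[-1,1]$, so these visits contribute at most $\epsilon j+2n$ for every $(i,b)$. Summing over contexts proves the general bounds. The two rates follow by substitution. ∎

#### A.1.4 Game equilibria: Proof of Theorem 3

We use Kolmogorov's criterion (Kelly, 1979, Section 1.5). Consider an irreducible continuous-time Markov chain on a finite set, with rates $Q$. If the product of the rates along every closed walk equals the product along its reversal, then the stationary distribution satisfies $\rho(a)Q(a,a')=\rho(a')Q(a',a)$.

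*(a), sufficiency.* Suppose that $\Phi$ is reversible and that some game has no sleeping $\Phi$-equilibrium. By the minimax theorem, there are $y_1,\dots,y_N\in\mathbb R^\Phi_+$ with
$$\sum_{i,b}Q_{y_i}(a_i,b)\,\Delta^F_{i,b}(a)>0\qquad\text{for all } a\in F. \tag{6}$$
Consider the chain on $F$ that moves from $a$ to $(b,a_{-i})\in F$, $b\ne a_i$, at rate $Q_{y_i}(a_i,b)$. A closed walk in $F$ projects to a closed walk in each player's action set, which decomposes into simple cycles. Equation (4) holds for each of these, trivially so for cycles of length 2. The chain therefore satisfies Kolmogorov's condition.

Let $\rho$ be the stationary distribution on a closed communicating class, and average (6) over $\rho$. Opposite moves have equal weights and opposite gains, so the average is zero. This contradicts (6).

*(a), necessity.* Suppose that (4) fails, and orient the cycle so that its left side is the larger. Take two players and
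$$F=\{(c_j,c_j),\ (c_{j+1},c_j):j\in[k]\}.$$
The unilateral moves within $F$ form a cycle of length $2k$ on which the players alternate. Let $\alpha_e$ and $\beta_e$ be the $Q_y$-rates of edge $e$ in the forward and backward directions. Then $\prod_e\alpha_e>\prod_e\beta_e$.

Choose $\beta'_e>\beta_e$ with $\prod_e\beta'_e=\prod_e\alpha_e$. The cyclic equations $\alpha_{e+1}f_{e+1}=\beta'_ef_e$ then have a solution with every $f_e\in(0,1]$. Give the mover on edge $e$ the reward 0 at its tail and $f_e$ at its head. This is consistent, because each profile meets exactly one edge of each player.

At the profile between $e$ and $e+1$, the $y$-weighted sum of gains is $\alpha_{e+1}f_{e+1}-\beta_ef_e>0$. Thus (6) holds with $y_1=y_2=y$, and no equilibrium exists.

*(b).* On a nonempty closed set $D$ we have $\Delta^{F_i}_{i,b}=\Delta^D_{i,b}$. Part (a), applied to $D$ and the constant maps, gives the required distribution.

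Conversely, suppose that no nonempty closed set exists. Call a move by player $i$ *permitted* if it ends in $F_i$. Let $d(a)$ be the least number of permitted moves that lead from $a$ out of $\bigcap_iF_i$, with $d=0$ outside this set. The set $\{d=\infty\}$ is closed, hence empty.

Give every player the reward $r(a)=(NK+1)^{-d(a)}$. At each $a\in\bigcap_iF_i$, some permitted move gains $NK\,r(a)$. Each of the other at most $NK-1$ moves loses at most $r(a)$. The gains thus have a positive sum at every such $a$, which rules out an equilibrium. ∎

### A.2 Supplementary Material for Section 4

The feasible set will be a hidden path, and low regret will require reaching its last stage. We first construct the game. We then show that reaching the last stage costs order $q$ violations per stage.

#### A.2.1 The hard games

Fix an integer $H\ge2$, and put
$$w=\lceil\log_2(4H+8)\rceil,\qquad L=2w(H+1),\qquad k=\lceil\log_2L\rceil .$$
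All actions are bits. Two *registers*, numbered 0 and 1, consist of $w$ players each. A *counter* consists of $2k$ further players. Thus $N=\mathcal O(\log H)$.

Let $\gamma_0,\gamma_1,\dots$ be a Gray code on $\{0,1\}^k$. Let $c_0,\dots,c_{L-1}$ be the first $L$ terms of
$$(\gamma_0,\gamma_0),\ (\gamma_1,\gamma_0),\ (\gamma_1,\gamma_1),\ (\gamma_2,\gamma_1),\ \dots$$
Consecutive terms differ in one bit. Nonconsecutive terms differ in both halves.

Divide the indices $0,\dots,L-1$ into consecutive *stages* $0,\dots,H$ of length $2w$. A profile with counter $c_l$ belongs to the stage of $l$. In stage $j$, register $j\bmod2$ is *idle* and the other is *active*.

Each index has an *owner* and a *target*. The first $w$ indices of a stage are owned by the players of the active register, in order, and have target 0. The last $w$ indices have the same owners in the same order, and have target 1. Consecutive indices always have different owners.

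At a profile with counter $c_l$, the rewards are as follows.

- The owner of $l$ receives $(2l+1)/(2L)$ if her bit equals the target.
- For $l\ge1$, the counter player whose bit differs between $c_{l-1}$ and $c_l$ receives $2l/(2L)$.

All other rewards are zero.

Let $v_0=0$, and let $v_1,\dots,v_{H+1}$ be independent uniform *labels* in $\{0,1\}^w$. Start from the profile $a^0$ with counter $c_0$ and both registers zero. At index $l$ of stage $j$, the owner sets her bit to 0 if the target is 0. If the target is 1, she sets it to the corresponding bit of $v_{j+1}$. In both cases she either stays or moves to the target. The counter then advances, unless $l=L-1$.

Let $F$ be the set of profiles on this path. Throughout stage $j$ of the path, the idle register holds $v_j$. The part of $F$ in stages before $j$ depends only on $v_0,\dots,v_j$. The rewards do not depend on the labels.

Set $g=0$ on $F$. Outside $F$, set $g=1$ for exact feedback and $g=2\tau$ for noisy feedback. Noisy measurements take the values $\pm1$. In both cases $F^\tau=F$.

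**Lemma 2.** Let $\Gamma(a)=\sum_{i,b}\Delta^F_{i,b}(a)$. Then $\Gamma\ge-N$ everywhere, and $\Gamma\ge1/(2L)$ at every feasible profile in a stage before $H$.

*Proof.* The first claim holds because each player has one alternative action.

We next check that two feasible profiles differing in one bit are consecutive on the path. This is clear if they have the same counter. Otherwise they have counters $c_l$ and $c_{l+1}$ and equal registers. Let $y_l$ be the content of the registers on arrival at $c_l$. The feasible contents are $\{y_l,y_{l+1}\}$ at $c_l$ and $\{y_{l+1},y_{l+2}\}$ at $c_{l+1}$. A common element other than $y_{l+1}$ would require $y_l=y_{l+2}\ne y_{l+1}$. This is impossible, because $l$ and $l+1$ have different owners.

A register move at index $l$ gains $(2l+1)/(2L)$. The counter move to $c_l$ gains $2l/(2L)$, since successive counter moves are made by different players. The gains along the path therefore start at $1/(2L)$ or more, and increase by at least $1/(2L)$ at each move. At a nonfinal profile of the path, $\Gamma$ is the gain of the outgoing move minus that of the incoming move, if there is one. ∎

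**Lemma 3.** Let $E$ be the event that an algorithm makes at least $q$ feasible plays in stage $H$ and at most $Hq/2$ infeasible plays in total. For every algorithm, $\mathbb P(E)\le1/2$, where the probability includes the random labels.

*Proof.* Fix $j\in\{0,\dots,H-1\}$. Let $E_j$ be the event that the algorithm makes its $q$-th feasible play in stages after $j$, having by then made fewer than $q$ infeasible plays in stage $j$ and at most $Hq/2$ infeasible plays in total. On $E$, at most $H/2$ stages receive $q$ or more infeasible plays. Hence
$$\frac H2\,\mathbb 1_E\le\sum_{j=0}^{H-1}\mathbb 1_{E_j}. \tag{7}$$

Define a reference law $\mathbb Q_j$ with the same distribution of labels but altered measurements. Every profile of stage $j$ is measured as if it were feasible. Every profile of a later stage is measured as if it were infeasible. All other measurements are unchanged. The words "feasible" and "infeasible" in $E_j$ still refer to the true set $F$.

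Under $\mathbb Q_j$, the sequence of plays is independent of $v_{j+1},\dots,v_{H+1}$. A play in a stage $j'>j$ is feasible only if its idle register equals $v_{j'}$, which has probability $2^{-w}$. On $E_j$, at least $q$ of the first $\lfloor Hq/2\rfloor+q$ plays in stages after $j$ are feasible. By Markov's inequality,
$$\mathbb Q_j(E_j)\le(H/2+1)\,2^{-w}\le1/8 .$$

The measurement laws under $\mathbb P$ and $\mathbb Q_j$ differ only at two kinds of plays: infeasible plays in stage $j$, and feasible plays in later stages. Stop when the $q$-th play of either kind is selected, before its measurement is revealed. The labels and the stopped history determine $E_j$. That history contains at most $2(q-1)$ measurements whose laws differ.

If $q=1$, the two stopped laws coincide. In the noisy case, each differing measurement contributes at most
$$\frac{\tau^2}{1/4-\tau^2}\le6\tau^2$$
to the Kullback–Leibler divergence, in either direction. The chain rule and Pinsker's inequality give
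$$|\mathbb P(E_j)-\mathbb Q_j(E_j)|\le\sqrt{6(q-1)\tau^2}\le1/8 .$$
For an algorithm with unbounded running time, apply this up to a fixed round and pass to the limit. Thus $\mathbb P(E_j)\le1/4$, and (7) gives $\mathbb P(E)\le1/2$. ∎

#### A.2.2 Proof of Theorem 4

(a) Choose the largest $H$ with $4NL\epsilon<1$. Since $NL=\mathcal O(H\log^2H)$, for small $\epsilon$ we have
$$H=\Omega\Big(\frac1{\epsilon\log^2(1/\epsilon)}\Big),\qquad N=\mathcal O(\log(1/\epsilon)).$$
Because $F^\tau=F$, an $(\epsilon,\tau)$-s.CCE $\rho$ is supported on $F$. Summing its $2N$ inequalities gives $\mathbb E_\rho\Gamma\le2N\epsilon<1/(2L)$. By Lemma 2, its support contains a profile of stage $H$.

Extend the algorithm so that it plays such a profile $q$ times after returning its output. If $V\le Hq/2$, the extended algorithm has $\mathbb P(E)\ge2/3$. This contradicts Lemma 3, so $V>Hq/2$.

(b) Take $H=\lceil2V/q\rceil\le3V/q$. Then $N=\mathcal O(\log T)$ and $NL=\mathcal O\big((V/q)\log^2T\big)$.

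By Lemma 3, with positive probability the algorithm's guarantee holds and $E$ fails. On that event there are at most $V\le Hq/2$ infeasible plays, and hence fewer than $q\le V$ feasible plays in stage $H$. Summing the $2N$ sleeping regrets and applying Lemma 2 gives
$$2NR\ge\sum_{t=1}^T\Gamma(a^t)\ge\frac{T-2V}{2L}-2NV .$$
Therefore $T\le4NL(R+V)+2V\le6NL(R+V)$. Substituting the bound on $NL$ proves the claim. ∎
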